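# The number of solutions of the TAP equations for non-equilibrium Ising spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the stationary solutions of the dynamical TAP equations of Roudi and Hertz in zero external field, with the squared couplings in the reaction term replaced by their mean. The couplings are Gaussian with variance $g^2/N$, and $J_{ij}$ and $J_{ji}$ have correlation $\eta\in(-1,1)$. For every $g$ we prove a formula for the exponential growth rate of the expected number of solutions. There is a threshold $\eta_c(g)\in(0,1]$: above it this rate is positive, and below it the paramagnet is the only solution with probability exponentially close to one. When $g$ exceeds an absolute constant, we prove that a typical sample has the same growth rate as the expectation for every $\eta\in(\eta_c,1)$. Single samples then pass sharply from one solution to exponentially many, at $\eta_c(g)=\sqrt{\pi/2}\,(\log g)/g+O(1/g)$.

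## 1. Introduction

Mean field equations for a single sample of a spin glass can have many solutions. For the TAP equations [2] of the Sherrington–Kirkpatrick model, Bray and Moore [3] calculated that the expected number grows exponentially with the system size at low temperature. At zero temperature the problem becomes that of counting configurations stable against single spin flips [4]. This simpler count was extended to asymmetric couplings in [5, 6].

TAP equations for asymmetric couplings were obtained by Kappen and Spanjers [7] for the stationary state, and by Roudi and Hertz [1] for time-dependent magnetizations. Their reaction term contains $J_{ij}^2$ rather than $J_{ij}J_{ji}$. Roudi and Hertz proposed counting their solutions, which would join the results of [3] and [5], and left this problem open.

Such counts raise two difficulties. First, the calculation of [3] drops the absolute value of a determinant, and the dominant solutions turn out to have a zero mode [9, 10]. Second, the expected number need not be the typical one, as is found for asymmetric Lotka–Volterra equations [11]. Earlier rigorous work includes upper bounds for symmetric TAP equations [12], expected counts for isotropic non-gradient fields [13], and second moment results for spherical models [14, 15]. Second moments have also been used for stable spin configurations with symmetric couplings, with numerical verification of the final inequalities [16, 17].

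In this paper we determine the expected count in zero field for all coupling strengths and all $|\eta|<1$. At strong coupling we also determine the typical count, down to the point where its growth rate vanishes. Three observations make this possible. For $|\eta|<1$, the $J_{ij}^2$ reaction term makes the analogue of Plefka's stability condition [18] hold at every magnetization, which controls the determinant. The zero temperature second moment inequality follows from concavity in an angle and needs no numerics. Finally, the zero mode can be avoided by freezing the reaction term, counting solutions, and then continuing each of them until it becomes self-consistent.

Section 2 defines the model and states the results. Section 3 derives the expected number of solutions, and Section 4 treats strong coupling. The longer calculations are in the Appendices.

## 2. Model and results

For synchronous update in zero field, the equations of [1] are
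$$m_i(t+1)=\tanh\Big[\sum_jJ_{ij}m_j(t)-m_i(t+1)\sum_jJ_{ij}^2\big(1-m_j(t)^2\big)\Big].$$
For asynchronous update, $m_i(t+1)$ is replaced by $m_i+dm_i/dt$. The stationary solutions are the same in both cases. We take $J$ centered Gaussian with
$$\mathbb E J_{ij}J_{kl}=\frac{g^2}{N}(\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk}),\qquad g>0,\quad |\eta|<1 .$$
As in [3], we replace $J_{ij}^2$ by $g^2/N$. The stationary equations for $m\in(-1,1)^N$ are then
$$\tanh^{-1}m_i+Vm_i=(Jm)_i, \tag{1}$$
$$V=g^2(1-q),\qquad q=\frac1N\sum_i m_i^2. \tag{2}$$
Let $\mathcal N$ be the number of solutions, including $m=0$.

For a single magnetization $m$ we write
$$u=\tanh^{-1}m,\qquad a=1-m^2,\qquad x=u+Vm,\qquad d=\frac{\partial x}{\partial m}=\frac1a+V,$$
and we apply these functions to vectors coordinatewise. Brackets $\langle\cdot\rangle$ denote an average over sites, or under a specified law. We put $\|v\|_p=\langle|v|^p\rangle^{1/p}$, while $|v|$ is the Euclidean norm and $\|J\|$ the operator norm. The centered normal density of variance $s$ is $\varphi_s$. Also $\varphi=\varphi_1$, $\Phi$ is its distribution function, $\rho=\varphi/\Phi$, and $\kappa=\eta/(1+\eta)$.

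For $0<\eta<1$, $0<q<1$, $\Delta\ge0$ and $V=g^2(1-q)$, define
$$Z=\int_{-1}^1(d-B)\,\varphi_{g^2q}(x-\Delta m)\,e^{\lambda(m^2-q)}\,\mathrm dm, \tag{3}$$
$$\Sigma(q,\Delta)=\min_{0\le B\le V,\ \lambda\in\mathbb R}\Big\{\frac{B^2-\Delta^2}{2\eta g^2}+\log Z\Big\},\qquad \Sigma_*=\sup_{q,\Delta}\Sigma(q,\Delta). \tag{4}$$
At $\eta=1$ the expression in braces is that of [3], after a linear change of variables.

**Theorem 1.** *Let $g>0$. For $0<\eta<1$,*
$$\lim_{N\to\infty}\frac1N\log\mathbb E\mathcal N=\max(\Sigma_*,0).$$
*There is $\eta_c(g)\in(0,1]$ with the following properties. If $\eta_c<\eta<1$, then $\Sigma_*>0$. If $-1<\eta<\eta_c$, then $\mathbb E\mathcal N\le1+e^{-cN}$ for some $c>0$ and all large $N$.*

In particular, for $\eta\le0$ and any $g$, with high probability the only solution is $m=0$.

**Theorem 2.** *There is an absolute constant $g_0$ such that, for all $g\ge g_0$ and $\eta_c(g)<\eta<1$,*
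$$\frac1N\log\mathcal N\longrightarrow\Sigma_*\quad\text{in probability.}$$

To locate the transition, let
$$\Sigma_0(\eta,k)=\max_t\Big\{\log2\Phi(t-k)-\frac{t^2}{2\eta}\Big\}. \tag{5}$$
The zero temperature exponent of [5, 6] is $\Sigma_0(\eta,0)$.

**Theorem 3.** *Let $k=(\log g)/2g$. As $g\to\infty$, uniformly in $0<\eta<1$,*
$$\max(\Sigma_*,0)=\max(\Sigma_0(\eta,k),0)+O(1/g),\qquad \eta_c(g)=\sqrt{\frac\pi2}\,\frac{\log g}{g}+O(1/g).$$

## 3. Derivation of the expected number of solutions

In this section and Appendix A, the constants $c,C>0$ may depend on $g$ and $\eta$.

### 3.1. Stability

**Lemma 1.** *Take any law of $m$ on $(-1,1)$ and any $V\in[g^2\langle a\rangle,g^2]$. The equation*
$$B=\eta g^2\langle\chi\rangle,\qquad \chi=\frac1{d-B}, \tag{6}$$
*has a unique solution $B\le V$. It satisfies $|B|\le|\eta|V$ and*
$$\gamma:=g^2\langle\chi^2\rangle\le1-\frac{1-\eta}{2(1+2g^2)}. \tag{7}$$

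*Proof.* Consider $B-\eta g^2\langle\chi\rangle$ as a function of $B\le V$. For $\eta>0$ it is concave, negative for $B\le0$, and positive at $V$. For $\eta\le0$ it is increasing and changes sign. In both cases there is exactly one root. Since $\chi\le a$, the root satisfies $|B|\le|\eta|V$.

We have $a-\chi=(V-B)a\chi\ge(V-B)\chi^2$. Put $r=\langle\chi\rangle/\langle a\rangle$, which is at least $1/(1+2g^2)$. Then
$$\gamma\le\frac{g^2\langle a-\chi\rangle}{V-B}\le\frac{1-r}{1-\eta r}\le1-\frac{(1-\eta)r}{2}.\qquad\square$$

By uniqueness, $B$ depends continuously on $V$ and on the law of $m$. With this $B$ we define
$$L=\langle\log(d-B)\rangle+\frac{B^2}{2\eta g^2}, \tag{8}$$
where the last term is zero if $\eta=0$. For $\eta>0$, the proof shows that the root minimizes the right side of (8) over $[0,V]$.

**Lemma 2.** *Let $0<q<1$, $V=g^2(1-q)$ and $B\le V$. Then $\nu_{q,B}=(d-B)\varphi_{g^2q}(x-Bm)$ is a probability density. It cannot satisfy both $\langle m^2\rangle=q$ and (6).*

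*Proof.* The variable $z=x-Bm$ is increasing and odd in $m$, and under $\nu_{q,B}$ it has density $\varphi_{g^2q}$. Since $\partial m/\partial z=\chi$, the Gaussian Poincaré inequality gives $\langle m^2\rangle\le g^2q\langle\chi^2\rangle$. If both identities held, this would contradict (7). $\square$

Let $\eta>0$. The minimum in (4) is attained, since $\log Z\to\infty$ as $|\lambda|\to\infty$. Let $\mu_{q,\Delta}$ be the probability density proportional to the integrand of (3) at a minimizer. Stationarity in $\lambda$ gives $\langle m^2\rangle=q$. The derivative in $B$ is $B/(\eta g^2)-\langle\chi\rangle$, which would be negative at $B=0$ and positive at $B=V$. Hence $0<B<V$ and (6) holds.

For $\mu=\mu_{q,\Delta}$, let $U_N$ be the set of vectors $m$ for which the empirical law of the $u_i$ is at Wasserstein-8 distance less than $\epsilon_N$ from the law of $u$ under $\mu$. Here $\epsilon_N\to0$ so slowly that $\mu^{\otimes N}(U_N)\to1$. Since $\log\mu$ is continuous in $u$ with quadratic growth,
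$$\prod_i\mu(m_i)=e^{-Nh(\mu)+o(N)}\quad\text{on }U_N, \tag{9}$$
where $h$ denotes differential entropy.

### 3.2. The Kac–Rice integral

Let $\mathcal D(m)$ be the absolute Jacobian determinant of $m\mapsto x-Jm$. This Gaussian map is smooth and has non-degenerate marginals for $m\ne0$. By the Kac–Rice formula [19, Chapter 6], the expected number of solutions in a Borel set $U\not\ni0$ is
$$\int_Up_m(x)\,\mathbb E[\mathcal D(m)\mid Jm=x]\,\mathrm dm, \tag{10}$$
where $p_m$ is the density of $Jm$. The formula also applies to (1) with $V$ held fixed, and to pairs of non-parallel solutions. To count only solutions that obey an open condition on $(m,J)$, one inserts its indicator in the expectation.

The covariance of $Jm$ is $g^2(qI+\eta\, mm^T/N)$. Thus $p_m(x)=(1+\eta)^{-1/2}e^{NP}$, with
$$P=-\frac12\log(2\pi g^2q)-\frac{\langle x^2\rangle}{2g^2q}+\frac{\kappa\langle xm\rangle^2}{2g^2q^2}
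=\operatorname*{ext}_\Delta\Big\{\langle\log\varphi_{g^2q}(x-\Delta m)\rangle-\frac{\Delta^2}{2\eta g^2}\Big\}. \tag{11}$$
The extremum is at $\Delta=\kappa\langle xm\rangle/q$. It is a maximum for $\eta>0$ and a minimum for $\eta<0$.

The next lemma is proved in Appendix A. It holds both when $V$ is given by (2) and when $V$ is fixed at a value allowed in Lemma 1. The quantity $L$ is evaluated at the empirical law of $m$.

**Lemma 3.** *The following hold for large $N$.*

*(a) For all $m\neq0$,*
$$\mathbb E[\mathcal D(m)\mid Jm=x]\le N^C(1+|x|/|m|)^C\min(1,|m|^2)\,e^{NL}.$$

*(b) Suppose that $\|x\|_2$, $\|x'\|_2$ and the inverse Gram matrix of $m/\sqrt N$, $m'/\sqrt N$ are bounded. Then*
$$\mathbb E[\mathcal D(m)\mathcal D(m')\mid Jm=x,\ Jm'=x']\le N^Ce^{N(L+L')}.$$

*(c) Let $\eta>0$ and $m\in U_N$. Given $Jm=x$, we have $\mathcal D(m)\ge e^{NL-o(N)}$ with probability at least $c$, uniformly in $m$.*

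Put $S_V(\mu)=h(\mu)+L+P$, with averages taken under $\mu$. Equations (9)–(10) and Lemma 3(c) show that the expected number of solutions in $U_N$ is at least
$$e^{NS_V(\mu)-o(N)},\qquad\text{where}\quad S_V(\mu_{q,\Delta})\ge\Sigma(q,\Delta). \tag{12}$$
The last inequality follows from (6) and (11). This is the lower bound in Theorem 1.

### 3.3. The upper bound

We use Lemma 3(a) and divide the integral (10) into three regions.

*Region I: $\langle u^2\rangle>Kq$.* We have $e^{NL}\mathrm dm\le C(g)^N\mathrm du$ and $|u|\le|x|\le(1+g^2)|u|$. Since $\kappa\le1/2$,
$$e^{NP}\le(2\pi g^2q)^{-N/2}e^{-|u|^2/4g^2q}.$$
For $K=K(g)$ large, a Gaussian tail estimate bounds the contribution of $2^{-j-1}<q\le2^{-j}$ by $e^{-N}\min(1,N2^{-j})$. The sum over $j$ is exponentially small.

*Region II: $\langle u^2\rangle\le Kq$ and $q<q_0$.* Here $\prod a_i^{-1}\le e^{|u|^2}\le e^{KNq}$, and $\langle x^2\rangle q\ge\langle xm\rangle^2\ge(1+V)^2q^2$. Let $d_0=1+g^2$, and let $B_0$ solve (6) for $m\equiv0$. Integrating in polar coordinates, we find that the growth rate is at most
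$$\frac12+\log\frac{d_0-B_0}{g}+\frac{B_0^2}{2\eta g^2}-\frac{d_0^2}{2g^2(1+\eta)},$$
up to an error that vanishes with $q_0$. Put $s=g/(d_0-B_0)$. Then $s<1$ by (7), and $B_0=\eta gs$. The last expression equals
$$-\log s-\frac{(1-s^2)(1+\eta s^2)}{2(1+\eta)s^2}\le-\log s-\frac{1-s^2}{2s}<0 .$$
This region is therefore exponentially small if $q_0$ is small.

*Region III: $\langle u^2\rangle\le Kq$ and $q\ge q_0$.* Jensen's inequality gives $1-q\ge e^{-2\sqrt K}$. Hence $q$, the extremizer $\Delta$ in (11), and $B$ range over a compact set. Small changes of these parameters change the logarithm of the integrand by a small multiple of $N$.

If $\eta>0$, cover the range of $(q,\Delta)$ by finitely many small neighborhoods. In each, use the minimizer $(B,\lambda)$ of (4) at the center. Using this $B$ in (8) can only increase $L$. The integrand is then at most
$$e^{N(\Sigma(q,\Delta)+\epsilon)}\prod_i\mu_{q,\Delta}(m_i),$$
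where $\epsilon>0$ can be chosen freely for each center. This proves the limit in Theorem 1. It also shows that $\mathbb E\mathcal N\le1+e^{-cN}$ if $\Sigma(q,\Delta)<0$ for all $q,\Delta$.

If $\eta\le0$, choose $\Delta=B$ in (11) and cover the range of $(q,B)$ instead. Near each center the integrand is at most $e^{\epsilon N}\prod\nu_{q,B}(m_i)$. The empirical law nearly satisfies both identities of Lemma 2, while $\nu_{q,B}$ violates one of them. By Hoeffding's inequality this has probability at most $e^{-cN}$ under $\nu_{q,B}^{\otimes N}$, with $c$ fixed as the neighborhood shrinks. Taking $\epsilon<c$, we again obtain an exponentially small bound on $\mathbb E\mathcal N-1$.

### 3.4. The threshold

Let $\eta_c$ be the infimum of the $\eta\in(0,1)$ for which $\Sigma(q,\Delta)\ge0$ somewhere, with $\eta_c=1$ if there are none.

If $\Delta\le V$, the choice $(B,\lambda)=(\Delta,0)$ gives the value zero in (4). By Lemma 2 it is not a minimizer, so $\Sigma(q,\Delta)<0$. If $\Delta>V$, then $\Sigma(q,\Delta)$ is strictly increasing in $\eta$. Hence $\Sigma_*>0$ for every $\eta>\eta_c$.

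Next take $B=0$ and $\lambda=-1/2q$. Use $d\le(d-\Delta)_++\Delta$, and note that $x-\Delta m$ is increasing on at most two intervals. This gives
$$\Sigma(q,\Delta)\le-\frac{\Delta^2}{2\eta g^2}+\frac12+\log\Big(2+\frac\Delta g\Big).$$
Consequently
$$\Sigma(q,\Delta)\ge0\quad\Longrightarrow\quad V<\Delta\le2g\sqrt\eta. \tag{13}$$
By (12) and the bounds for Regions I and II, $\Sigma(q,\Delta)\ge0$ also implies $q_0\le q\le1-e^{-2\sqrt K}$. Since $K$ depends only on $g$, (13) gives $\eta_c>0$. This completes the proof of Theorem 1.

These bounds and upper semicontinuity also show that the supremum in (4) is attained for $\eta>\eta_c$.

## 4. Results at strong coupling

In this section and Appendices B and C, we take $0<\eta<1$ and $g$ large. The constants $c,C$ are absolute, and the limit $N\to\infty$ is taken first.

### 4.1. The dominant solutions

Write $\Delta=V+gt$. By (13) we need only consider $0\le t\le2$ and $V\le2g$. In the variable $u$,
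$$Z=e^{\lambda V/g^2}\int\big(1+(V-B)a\big)e^{-\lambda a}\varphi_{g^2q}(u-gt\tanh u)\,\mathrm du. \tag{14}$$
For $\lambda\ge1$ we have
$$\int e^{-\lambda a}\varphi_{g^2q}(u-gt\tanh u)\,\mathrm du=2\Phi\Big(t-\frac{\log\lambda}{2g}\Big)+O(1/g). \tag{15}$$
Indeed, each of three replacements costs $O(1/g)$: $\tanh u$ by its sign, $q$ by one, and $e^{-\lambda a}$ by the indicator of $|u|>\frac12\log\lambda$.

Suppose first that $V$ lies in a compact subset of $(0,\infty)$. For $\lambda\asymp g$, the normalized integrand of (14) has
$$\langle a\rangle=(1+o(1))\frac{\rho(t)}{2g\lambda}\qquad(g\to\infty),$$
because $\int ae^{-\lambda a}\mathrm du\sim1/\lambda$. The function $\log Z$ is convex in $\lambda$, with derivative $V/g^2-\langle a\rangle$. It is therefore minimized at $\lambda\sim g\rho(t)/2V$. At $\lambda=g$, the integral in (14) depends on $V$ and $B$ only through terms of order $g^{-2}$. Integrating the derivative from there, we obtain
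$$\Sigma=\log2\Phi(t-k)-\frac{t^2}{2\eta}+\frac1g\Big[c_g(t)+\frac{\rho(t)}2\log V-\frac{tV}{\eta}+o(1)+O\Big(\frac1{\eta g}\Big)\Big], \tag{16}$$
where $c_g(t)$ is bounded and independent of $V$.

The maximizer in (5) satisfies $t_*=\eta\rho(t_*-k)\in[\eta/2,\eta]$. Taking $V=1$ and $t=t_*$ in (16) gives
$$\Sigma_*\ge\Sigma_0(\eta,k)-C/g\qquad\text{for }\eta\ge1/g. \tag{17}$$

Now take any point with $\Sigma\ge0$. The choice $B=V$, $\lambda=0$ gives $Z\le1+t$, as one sees by writing $d-V=(d-\Delta)+gt$. It follows that $V\le\eta g$. Next choose $B=V$ and $\lambda=\max(1,g/V)$. Since $\Sigma\geq0$, the argument of $\Phi$ in (15) lies in $[-1,2]$. The function maximized in (5) has second derivative at most $-1/\eta$, so
$$\Sigma\le\Sigma_0(\eta,k)-\Big[\frac{(t-t_*)^2}{2\eta}+\frac{tV}{\eta g}\Big]+\frac{C+C(\log V)_+-c(\log V)_-}{g}. \tag{18}$$
The bracket is at least $V/32g$, by considering $t\ge\eta/4$ and $t<\eta/4$ separately. Hence $\Sigma\le\Sigma_0(\eta,k)+C/g$. The function $\Sigma_0$ increases with $\eta$, and
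$$\Sigma_0(\eta,k)=\frac\eta\pi-\sqrt{\frac2\pi}\,k+O(\eta^2+k^2).$$
Together with (17), this proves Theorem 3.

Let $\eta>\eta_c$, so that $\eta g\ge\log g$, and take a maximizer of (4). Comparing (17) and (18) gives $V\asymp1$ and $|t-t_*|\le C\sqrt{\eta/g}$. Thus $t/\eta=\rho(t)+o(1)$. Maximizing (16) over $V$ at this $t$ yields
$$V\to\tfrac12,\qquad\lambda\asymp g,\qquad t-t_*\to0, \tag{19}$$
uniformly in $\eta$.

From now on $\mu$ is the law $\mu_{q,\Delta}$ at this maximizer. Fix $V_1\in(V,V+\frac1{100})$ so close to $V$ that
$$S:=S_{V_1}(\mu)>0,$$
and define $x$ using $V_1$. Put $\ell=\frac12\log g$. Equations (14) and (19) imply
$$g^2\langle a\rangle\to\tfrac12,\qquad\langle a^p\rangle\le C_p\,g^{-p-1}\quad(p\ge1). \tag{20}$$
They also show that $x/g$ is uniformly sub-Gaussian, and that the density of $|x|$ is
$$\text{at most }\frac Cg\exp\big(-ce^{2(\ell-|x|)}\big)\text{ everywhere, and at least }\frac cg\text{ on }[\ell,\ell+g]. \tag{21}$$

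### 4.2. The typical number of solutions

Call $m\in U_N$ a *frozen solution* if it solves (1) with $V=V_1$. The following lemmas, valid for $g\ge g_0$, are proved in Appendices B and C.

**Lemma 4.** *The expected number of pairs of frozen solutions with $\|m-m'\|_2\ge g^{-9/8}$ and $\|m+m'\|_2\ge g^{-9/8}$ is at most $e^{2NS+o(N)}$.*

**Lemma 5.** *There is an open condition on $(m,J)$, called regularity, with these properties for large $N$.*

*(a) Given $Jm=x$, it holds with probability tending to one, uniformly over $m\in U_N$.*

*(b) A regular frozen solution $m$ has no other frozen solution $m'$ with $\|m-m'\|_2<g^{-9/8}$.*

*(c) Let $m$ be a regular frozen solution for $J$, and let $\|J_1-J\|\to0$ as $N\to\infty$. Then (1)–(2) with couplings $J_1$ has a solution $m'$ with $\|m-m'\|_2\le Cg^{-5/4}$.*

*Proof of Theorem 2.* Let $\mathcal M$ count the regular frozen solutions. Lemmas 3(c) and 5(a) give $\mathbb E\mathcal M\ge e^{NS-o(N)}$. Lemmas 4 and 5(b), with the symmetry $m\to-m$, give
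$$\mathbb E\mathcal M^2\le2\,\mathbb E\mathcal M+e^{2NS+o(N)}.$$
Since $S>0$, the Paley–Zygmund inequality shows that $\mathcal M\ge e^{NS-o(N)}$ on a set of matrices of probability $e^{-o(N)}$.

We now use concentration, as in Frieze's argument [20]. The matrix $J$ is a $2g/\sqrt N$-Lipschitz image of a standard Gaussian vector. By Gaussian isoperimetry, with probability tending to one a sample $J_1$ lies within operator distance $o(1)$ of a matrix $J$ in that set. Lemma 5(c) turns each regular frozen solution for $J$ into a solution of (1)–(2) for $J_1$. These solutions are distinct by Lemma 5(b), because $2Cg^{-5/4}<g^{-9/8}$.

Thus $\mathcal N\ge e^{NS-o(N)}$ with probability tending to one. As $V_1\downarrow V$, we have $S\to S_V(\mu)\ge\Sigma_*$. The matching upper bound follows from Theorem 1 and Markov's inequality. $\square$

## 5. Discussion

In zero field, multiple TAP solutions require a positive correlation between $J_{ij}$ and $J_{ji}$. Any positive correlation is enough once the coupling is sufficiently strong. Theorem 3 and (21) describe how temperature enters at strong coupling: it opens a gap of about $\frac12\log g$ in the local fields. The transition occurs where the entropy gained from reciprocity equals the cost of this gap. The dominant solutions appear discontinuously, with $1-q\sim1/2g^2$.

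We have not proved that the typical and expected exponents agree for $g<g_0$. Nor have we treated external fields, or the reaction term with unaveraged $J_{ij}^2$. Finally, our results concern the TAP equations themselves. For fully asymmetric couplings these equations are a weak coupling approximation to the spin dynamics [8], so relating their solutions to metastable states of the spins is a separate question.

## Appendix A. Determinants

Let $D=\operatorname{diag}(d_i)$. Let $H$ be a $2\times2$ Hermitian matrix with density proportional to $e^{-N\operatorname{tr}H^2/2g^2}$, and put $\mathsf K=\sqrt{-\eta}\,H$. Let $w$ be an independent complex Gaussian with $\mathbb E|w|^2=g^2/N$, and let $\xi$ be a real Gaussian of variance $g^2/N$. Then
$$\mathbb E\det(D-J)=\mathbb E\prod_i(d_i+\sqrt{-\eta}\,\xi),\qquad
\mathbb E\det(D-J)^2=\mathbb E\prod_i\big[\det(d_i+\mathsf K)+|w|^2\big]. \tag{A1}$$
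Identities of this type are standard for scalar $D$; see [21].

To derive the second identity, write the two determinants as integrals over Grassmann vectors $\bar\psi^\alpha,\psi^\alpha$, $\alpha=1,2$. Averaging over $J$ produces the exponential of
$$-\frac{g^2}{N}(\bar\psi^1\!\cdot\bar\psi^2)(\psi^1\!\cdot\psi^2)-\frac{\eta g^2}{2N}\sum_{\alpha\beta}(\bar\psi^\alpha\!\cdot\psi^\beta)(\bar\psi^\beta\!\cdot\psi^\alpha).$$
This exponential is the expectation of $\exp(w\,\bar\psi^1\!\cdot\bar\psi^2-\bar w\,\psi^1\!\cdot\psi^2+\sum\mathsf K_{\alpha\beta}\bar\psi^\alpha\!\cdot\psi^\beta)$. The integral now factorizes over sites and gives (A1). The first identity is the same calculation with one copy. Both hold in any dimension, with the entry variances unchanged.

Translate $\mathsf K\to\mathsf K-B$, which is a contour shift if $\eta>0$. By (6),
$$\mathbb E\det(D-J)^2=e^{2NL}\,\mathbb E\prod_i\big[\det(1+\chi_i\mathsf K)+\chi_i^2|w|^2\big]e^{-\chi_i\operatorname{tr}\mathsf K}.$$
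Apply the arithmetic–geometric mean inequality to the two eigenvalues of $1+\chi_i\mathsf K$. The bracket then has modulus at most
$$1+\chi_i\operatorname{Re}\operatorname{tr}\mathsf K+\chi_i^2\big(\tfrac12|\eta|\operatorname{tr}H^2+|w|^2\big).$$
Using $1+z\le e^z$ and (7), we obtain
$$\mathbb E\det(D-J)^2\le\frac{e^{2NL}}{(1-|\eta|\gamma)^2(1-\gamma)}. \tag{A2}$$

### A.1. Upper bounds

For a matrix $M$, put $F(M)=\det(M^TM+N^{-2})$. Let $\Gamma$ have independent standard Gaussian entries. The singular value decomposition of $M$ gives
$$\mathbb E_\Gamma\det(M+\Gamma/N)^2=\sum_jj!\,N^{-2j}e_{N-j}(M^TM)\ge F(M),$$
where $e_j$ are the elementary symmetric functions of the eigenvalues. Adding $\Gamma/N$ to $J$ only increases $\mathbb E|w|^2$ in (A1) by $N^{-2}$. The proof of (A2) therefore gives
$$\mathbb EF(D-J)\le Ce^{2NL}.$$

Next, $F(M)$ is the determinant of $\begin{pmatrix}1/N&M\\-M^T&1/N\end{pmatrix}$, whose inverse has norm at most $N$. Hence
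$$F(M+R)\le(1+N\|R\|)^{2\operatorname{rank}R}F(M).$$
Given $Jm=x$, the matrix $J$ has the law of
$$\tilde J+\frac{rm^T+\eta\,mr^T}{|m|^2}-\eta\frac{(r\cdot m)\,mm^T}{|m|^4},\qquad r=x-\tilde Jm, \tag{A3}$$
where $\tilde J$ is an unconditioned copy.

The Jacobian is $M=D-J$, with the additional term $-2g^2mm^T/N$ when (2) is imposed. When $Jm=x$, we have $Mm=m/a-u$, with the additional term $-2g^2qm$ in the latter case. The least singular value $s_{\min}$ of $M$ is thus at most $C|m|^2$ for $|m|\le1/2$. Also $\mathcal D\le\min(1,Ns_{\min})F(M)^{1/2}$. The Cauchy–Schwarz inequality now proves Lemma 3(a).

In part (b), conditioning adds a matrix of rank at most four and norm $O(1+\|\tilde J\|)$. On the event $\|\tilde J\|\le N$, apply the same estimates and Cauchy–Schwarz. The complement is negligible by the Gaussian tail of $\|\tilde J\|$, since $F(D-\tilde J)\le C^N(2+\|\tilde J\|)^{2N}e^{2NL}$.

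### A.2. Lower bound

Split $\mathbb R^N$ into the span of $m$ and its orthogonal complement. Given $Jm=x$, the Jacobian has the form
$$\begin{pmatrix}\alpha&b^T\\v&M_\perp\end{pmatrix},\qquad M_\perp=D_\perp-J_\perp.$$
Here $\alpha$ and $v$ are deterministic, and $J_\perp$ keeps its unconditioned law. The vector $b$ is Gaussian with covariance $(1-\eta^2)g^2I/N$ and is independent of $J_\perp$.

The vector $v$ is the projection of $(m/a-u)/|m|$. Since $m/a-u$ is not proportional to $m$ under $\mu$, the norm $|v|$ is bounded below on $U_N$. We also have $\|D\|=e^{o(N)}$ there, because $\|u\|_8$ is bounded.

The eigenvalues $d_i'$ of $D_\perp$ interlace the $d_i$. Therefore $\chi_i'=1/(d_i'-B)$ satisfies $\sum\chi_i'=\sum\chi_i+O(1)$, and likewise for the squares. Moreover
$$\Pi:=e^{NB^2/2\eta g^2}\prod(d_i'-B)=e^{NL+o(N)}.$$
The contour shift in (A1) gives
$$\mathbb E\det M_\perp=\Pi\;\mathbb E\Big[e^{-\mathrm i\sqrt\eta\,\xi\sum\chi_i}\prod(1+\mathrm i\sqrt\eta\,\xi\chi_i')\Big]=\Pi\big[(1-\eta\gamma)^{-1/2}+o(1)\big],$$
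by dominated convergence in the variable $\sqrt N\xi$. The proof of (A2) gives $\mathbb E(\det M_\perp)^2\le C\Pi^2$.

By the Paley–Zygmund inequality, with probability bounded below we have both $|\det M_\perp|\ge\Pi/2$ and $\|M_\perp\|\le e^{o(N)}$. Given such an $M_\perp$, the Schur complement $\alpha-b^TM_\perp^{-1}v$ is Gaussian with standard deviation at least $e^{-o(N)}$. This proves Lemma 3(c).

## Appendix B. Pairs of solutions

Use the normalized variables $e=m/\sqrt q$ and $y=x/(g\sqrt q)$, and put $A=\langle ey\rangle$ and $X=\langle y^2\rangle$. Let $\pi$ be a coupling of $\mu$ with itself, with mutual information $I(\pi)$. Define
$$\omega=\langle ee'\rangle,\qquad A'=\tfrac12\langle ey'+e'y\rangle,\qquad X'=\langle yy'\rangle,$$
$$e_\pm=\frac{e\pm e'}{\sqrt{2(1\pm\omega)}},\qquad y_\pm=\frac{y\pm y'}{\sqrt{2(1\pm\omega)}},\qquad A_\pm=\langle e_\pm y_\pm\rangle=\frac{A\pm A'}{1\pm\omega}.$$

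For two vectors $m,m'$ of equal norm, the equations read $Je_\pm/g=y_\pm$. Take an orthonormal basis containing $e_\pm/\sqrt N$. The coordinates of $Je_\pm/g$ are independent standard Gaussians, except that the two diagonal ones have variance $1+\eta$ and the two off-diagonal ones have correlation $\eta$. Equal marginals imply $\langle e_+y_-\rangle=-\langle e_-y_+\rangle$, so this correlation only lowers the exponent of the density.

Consequently, for pairs whose empirical law tends to $\pi$, the joint density of $(Jm,Jm')$ at $(x,x')$ is at most $e^{N(2P+G)+o(N)}$, where
$$G=-\frac12\log(1-\omega^2)+\frac{\omega X'-\omega^2X}{1-\omega^2}+\frac\kappa2(A_+^2+A_-^2-2A^2). \tag{B1}$$
By Lemma 3(b), (9) and Sanov's theorem, Lemma 4 follows once we prove
$$G(\pi)\le I(\pi)\quad\text{whenever}\quad 2(1-|\omega|)\ge g^{-9/4}. \tag{B2}$$
By symmetry we may assume $\omega\ge0$. We put $\delta=2(1-\omega)=\langle(e-e')^2\rangle$.

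### B.1. Nearby pairs

Suppose that $G>I$ and $g^{-9/4}\le\delta\le\delta_1$, where $\delta_1$ is a small absolute constant. We show that $x'$ is then close in law to $x$ plus Gaussian noise, and that such noise would fill the gap in (21).

Let $\zeta=(y'-\omega y)/\sqrt{1-\omega^2}$. Let $\pi_0$ be the law under which $y$ keeps its marginal and $\zeta$ is an independent standard Gaussian. Let $\mathcal K$ be the relative entropy of $\pi$ with respect to $\pi_0$, which is finite because $I$ is. Taking $B=0$ in (8) gives
$$S\le h(y)-\tfrac12\log2\pi-\tfrac12X+\tfrac\kappa2A^2.$$
Since $h(y'\mid y)=h(y)-I$, it follows that
$$0<S+G-I\le-\mathcal K+\frac\kappa2(A_+^2+A_-^2-A^2).$$
The variable $y$ is an odd increasing function of $e$, so $A_\pm\ge0$. Hence $A_+\le2A/(1+\omega)$, and
$$\mathcal K\le\tfrac14A_-^2+C\delta. \tag{B3}$$

Let $\mathcal F$ be the event $mm'<0$. Pointwise,
$$|m-m'|\le(m-m')^2+a+a',\qquad \mathbf 1_{\mathcal F}\le(m-m')^2+2a^2+2a'^2. \tag{B4}$$
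Put $\beta=\delta+g^{-4}/\delta$ and $\tau=\beta\log(1/\beta)$, both of which are small. By (20), $\langle|e-e'|\rangle^2\le C\beta\delta$ and $\pi(\mathcal F)\le C\delta$.

Let $R^2=2\log(1/\beta)$ and $T=\langle(|\zeta|-R)_+^2\rangle$. The Gibbs variational inequality gives
$$\tfrac12T\le\mathcal K+\log\mathbb E_{\pi_0}\exp\big[\tfrac12(|\zeta|-R)_+^2\big]\le\mathcal K+\beta.$$
Substituting $y'-y=\sqrt{1-\omega^2}\,\zeta-(1-\omega)y$, we also find
$$A_-=\frac{\langle(e'-e)(y'-y)\rangle}{\delta}\le\sqrt T+CR\sqrt\beta.$$
Thus $A_-^2\le3\mathcal K+C\tau$. By (B3),
$$\mathcal K\le C\tau,\qquad T\le C\tau,\qquad\langle\zeta^2\mathbf 1_{\mathcal F}\rangle\le C\tau. \tag{B5}$$

Write $x'=\omega x+\sigma\zeta$, where $\sigma\asymp g\sqrt\delta$ and $\sigma\le g$. Consider
$$\Psi=(\ell-x'\operatorname{sign}x)_+,\qquad\Psi_0=\langle(\ell-|x|)_+\rangle.$$
Under $\pi_0$, convexity shows that the conditional mean of $\Psi$ given $x$ is at least $(\ell-|x|)_+$. It exceeds this by $c\sigma$ when $\ell\le|x|\le\ell+\sigma$. By (21),
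$$\mathbb E_{\pi_0}\Psi\ge\Psi_0+c\sigma^2/g,\qquad\mathbb E_{\pi_0}\Psi^2\le C(1+\sigma)^3/g.$$
Under $\pi$, the variable $x'$ has the law of $x$, and $\Psi\le(\ell-|x'|)_++2\sigma|\zeta|\mathbf 1_{\mathcal F}$. By (B5),
$$\mathbb E_\pi\Psi\le\Psi_0+C\sigma\sqrt{\delta\tau},\qquad\mathbb E_\pi\Psi^2\le C/g+C\sigma^2\tau.$$
The two means therefore differ by at least $cg\delta$.

The squared Hellinger distance is at most the relative entropy. By Cauchy–Schwarz, the squared difference of the means is then at most $2\mathcal K(\mathbb E_\pi\Psi^2+\mathbb E_{\pi_0}\Psi^2)$. We conclude that
$$c\le\frac{\tau}{g^3\delta^2}+\frac\tau{\sqrt\delta}+\frac{\tau^2}\delta.$$
The first term is $O(g^{-1/4}\log g)$. The second is $O(\sqrt\delta\log(1/\delta)+g^{-5/8}\log g)$, and the third is its square. This is a contradiction for small $\delta_1$ and large $g$.

### B.2. The zero temperature inequality

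Let $0\le\eta\le1$ and $t_0=\eta\rho(t_0)$. By (19), the limits of $(e,y)$ as $g\to\infty$ have the following form: $e=\operatorname{sign}y$, and $y$ has density proportional to $\varphi(|y|-t_0)$. We claim that for such a law,
$$|\omega|<1\ \text{ and }\ G\ge I\quad\Longrightarrow\quad\pi\text{ is the product coupling.} \tag{B6}$$

Write $\Sigma_0=\Sigma_0(\eta,0)$, with value zero at $\eta=0$. Direct substitution gives $\Sigma_0=h(y)-\frac12\log2\pi-\frac12X+\frac\kappa2A^2$. Hence
$$2\Sigma_0+G-I=-\mathcal H+\frac\kappa2(A_+^2+A_-^2),$$
where $\mathcal H$ is the relative entropy of $(y_+,y_-)$ with respect to the standard Gaussian law in the plane.

Put $n_\pm=(1\pm\omega)/2$ and $n_+=\sin^2\theta$. The signs of $y$ and $y'$ agree on a double wedge of half-angle $\theta$ around the $y_+$ axis. This wedge has probability $n_+$ under $\pi$, and $A_+/\sqrt{n_+}$ is the conditional mean of $|y_+|$ on it. The corresponding statements hold for $A_-$ and the complementary wedge. Define
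$$M(z)=\int_0^\infty re^{-r^2/2+rz}\mathrm dr,\qquad \mathcal I(\theta,t)=\int_0^\theta M(t\cos\phi)\,\mathrm d\phi,\qquad H(\theta)=\frac2\pi\max_{t\ge0}e^{-t^2/2\kappa}\mathcal I(\theta,t),$$
with $t=0$ if $\eta=0$. The Gibbs variational inequality on each wedge, followed by Jensen's inequality, gives
$$2\Sigma_0+G-I\le n_+\log\frac{H(\theta)}{n_+}+n_-\log\frac{H(\frac\pi2-\theta)}{n_-}\le\log\big[H(\theta)+H(\tfrac\pi2-\theta)\big]. \tag{B7}$$
At $\theta=\pi/4$ we have $\max|y_\pm|=(|y|+|y'|)/\sqrt2$, so $\log2H(\pi/4)=2\Sigma_0$.

We show that $H$ is strictly concave on $(0,\pi/2)$ when $\eta>0$. Write $\mathsf s=\sin\theta$, $\mathsf c=\cos\theta$ and $z=t\mathsf c$. Let $W(z)=\int_0^\infty e^{-r^2/2+rz}\mathrm dr$, so that $W'=M$ and $M'=W+zM$. Put
$$w=\frac{W(z)}{M(z)},\qquad p=\frac{\mathsf sM(z)}{\mathcal I}\le\frac{\sin\theta}\theta,\qquad\Lambda=\log\mathcal I.$$
Log-convexity of $W$ gives $w(w+z)\ge1$. Differentiation in $\theta$ verifies the identity $\partial_t\mathcal I=t\mathcal I+\mathsf sW(z)$, that is, $\Lambda_t=t+pw$.

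Define $b$ by $wb=\Lambda_t-\mathsf c(w+z)$. Then $b\ge0$, because $\Lambda_t$ is an average over $\phi\leq\theta$ of the decreasing function $\cos\phi\,(M'/M)(t\cos\phi)$. Further differentiation gives
$$\Lambda_{t\theta}=-\frac{pwb}{\mathsf s},\qquad\Lambda_{tt}=1+p\mathsf c-pw\Lambda_t\le1-pw^2b.$$
Since $1/\kappa=1+1/\eta$, the maximizer $t(\theta)$ is unique and satisfies
$$t=\eta pw,\qquad0\le-t'\le\frac{tb}{\mathsf s(1+twb)}.$$
By the envelope theorem, $H'=\frac2\pi e^{-t^2/2\kappa}M(z)$. Therefore
$$(\log H')'=-\mathsf st(w+z)-t'wb.$$
This is negative provided that $\mathsf s^2(1+z/w)(1+twb)-b^2>0$.

Put $Q=b+\mathsf c=p(1+\eta\mathsf s^2)$, so that $\mathsf c\le Q\le2p$. Using $w(w+z)\ge1$, we bound the last expression below by
$$\mathsf s^2(1+\eta pQ)-(Q-\mathsf c)^2=1-2\mathsf c^2+Q(2\mathsf c-p).$$
If $p\le2\mathsf c$, this is at least $1-\mathsf cp>0$. If $p>2\mathsf c$, it is at least $1-2(p-\mathsf c)^2\ge1-8/\pi^2>0$, because $\sin\theta/\theta-\cos\theta\le2/\pi$. This proves strict concavity.

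Hence $G\ge I$ forces $\theta=\pi/4$ and equality in (B7). If $\eta=0$, then $H=2\theta/\pi$, and equality in Jensen's inequality requires $\sin^2\theta=2\theta/\pi$. Again $\theta=\pi/4$. In both cases, equality in the variational inequality makes the density of $(y,y')$ proportional to $\varphi(y)\varphi(y')\exp[t(|y|+|y'|)/\sqrt2]$. This proves (B6).

### B.3. Distant pairs

Suppose that (B2) fails along a sequence with $g\to\infty$. By B.1 we have $\delta>\delta_1$. Pass to a subsequence along which $\eta$ and the joint law of $(e,y,e',y')$ converge. The moments converge, and mutual information is lower semicontinuous. By (B6), the limit is the product coupling.

Put $Y=X-A^2$ and $v=(e,(y-Ae)/\sqrt Y)$. The vector $v$ is centered and uniformly sub-Gaussian, with identity covariance. The matrix $\Omega=\langle vv'^T\rangle$ tends to zero. The Gibbs variational inequality with test function $v^T\Omega v'$ gives
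$$I\ge\tfrac12|\Omega|^2-O(|\Omega|^3),$$
where $|\Omega|$ is the Frobenius norm. Let $\omega_1=(\Omega_{12}+\Omega_{21})/2$ and $\omega_2=\Omega_{22}$. Expanding (B1), we obtain
$$I-G\ge Y\omega^2-Y\omega\omega_2+\tfrac12\omega_2^2-2(1-\kappa)A\sqrt Y\,\omega\omega_1+(1-\kappa Y)\omega_1^2-o(\omega^2+\omega_1^2+\omega_2^2).$$
The quadratic form is positive definite if $0<Y<1$ and $(1-Y/2)(1-\kappa Y)>(1-\kappa)^2A^2$.

For the limit law, $(1-\kappa)A=\rho(t_0)$ and $Y=1-\rho(t_0)A\in(0,1)$. Thus $(1-\kappa)^2A^2=(1-Y)(1-\kappa)$, and the condition holds. So $I\ge G$ far enough along the sequence, a contradiction. This proves (B2) and Lemma 4.

## Appendix C. Isolation and continuation of solutions

Let $T_{V'}$ be the inverse of $m\mapsto\tanh^{-1}m+V'm$, and put $c_0=\frac12\log\frac65$. For $0\le V'\le V_1$,
$$0<T_{V'}'\le1,\qquad T_{V'}'(x_i+\xi)\le\tfrac65a_i\quad\text{if }|\xi|\le c_0. \tag{C1}$$
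Indeed, $u$ is 1-Lipschitz as a function of the field, and $|u|$ increases when $V'$ decreases.

Put $f_1=g^{-15/8}$ and $f_2=g^{-33/16}$. For a set $E$ of $\lceil f_2N\rceil$ sites, let $\chi_E$ be the diagonal matrix with entries $1$ on $E$ and $\min(1,\frac65a_i)$ elsewhere. By (20), its diagonal satisfies
$$\|\chi_E\|_1\le Cg^{-2},\qquad\|\chi_E\|_{4/3}\le Cg^{-3/2}. \tag{C2}$$

We call $(m,J)$ *regular* if the following hold, with a suitable absolute constant $C_1$.

- **(R1)** For $f=f_1,f_2$, every $\lceil fN\rceil\times\lceil fN\rceil$ submatrix of $J$ has norm less than $C_1g\sqrt{f\log g}$.
- **(R2)** For every $E$ as above, $\|\chi_E^{1/2}J\chi_E^{1/2}\|<0.9$.
- **(R3)** For every $V'\in[0,V_1]$, $\|J(T_{V'}(x)-m)\|_8<C_1g^{-1/2}$.

### C.1. Regularity is typical

Write (A3) as $\tilde J+R$. With probability tending to one, $\|r\|_8\le Cg$. The matrix $\tilde J$ is a linear combination of a standard Gaussian matrix $\Gamma$ and its transpose, with coefficients at most $g/\sqrt N$ in modulus. We use Gaussian concentration and Chevet's inequality,
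$$\mathbb E\|M_1\Gamma M_2\|\le\|M_1\|\,\|M_2\|_F+\|M_1\|_F\,\|M_2\|.$$

For (R1), these tools and a union bound control $\tilde J$. The submatrices of $R$ have norm at most $Cg\sqrt f$.

For (R2), enlarge $E$ to $E'$ by adding the sites with $a_i>g^{-1/2}$. By (20), $|E'|\le2f_2N$. Replace the weights on $E'$ by one, which can only increase the norm. Then split the weighted matrix $\tilde J$ into blocks according to $E'$.

Uniformly in $E$, the two diagonal blocks have norms at most $Cg\sqrt{f_2\log g}$ and $Cg^{-1/4}$. Each off-diagonal block has independent entries. Chevet's inequality and a union bound over $E$ bound its norm by
$$g\sqrt{\tfrac65\langle a\rangle}+Cg\sqrt{f_2\log g},$$
which tends to $\sqrt{0.6}<0.8$ as $g\to\infty$. By (C2) and Hölder's inequality, $R$ contributes at most
$$C\langle\chi_Er^2\rangle^{1/2}\langle\chi_E\rangle^{1/2}+Cg\langle\chi_E\rangle\le Cg^{-3/4}.$$
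The norm of a $2\times2$ block matrix is at most the larger diagonal norm plus the larger off-diagonal norm. Hence (R2) holds.

For (R3), put $v=\partial_{V'}T_{V'}(x)$. Then $|v_i|\le a_i$, so $\|v\|_2\le Cg^{-3/2}$. The vector $\tilde Jv$ is Gaussian with covariance at most $Cg^{-1}I$, and $\|Rv\|_8\le Cg^{-1/2}$. Thus $\int_0^{V_1}\|\tilde Jv\|_8\,\mathrm dV'$ has mean at most $Cg^{-1/2}$. It concentrates, because its Lipschitz constant in $\Gamma$ is $O(N^{-1/8})$. This proves Lemma 5(a).

### C.2. Continuation

For a vector $\xi$, let $\xi^*(f)$ be the $\lceil fN\rceil$-th largest of the $|\xi_i|$. Let $m$ be a regular frozen solution, and let $\|J'-J\|\le\epsilon$, where $\epsilon\to0$ as $N\to\infty$. We look for solutions of (1) with parameters $(J',V')$ in the form $m'=T_{V'}(x+\xi)$, where
$$x+\xi=J'T_{V'}(x+\xi). \tag{C3}$$

Call a solution *near* if $\xi^*(f_2)\le c_0$. For a near solution, let $E$ consist of the $\lceil f_2N\rceil$ sites with largest $|\xi_i|$. By (C1), $m'-T_{V'}(x)=\Theta\xi$ for a diagonal matrix $0\le\Theta\le\chi_E$. Thus
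$$\xi=J'\Theta\xi+\bar\xi,\qquad\bar\xi=J'T_{V'}(x)-Jm.$$
By (R2), and then by (R3) and (C2),
$$\|\chi_E^{1/2}\xi\|_2\le20\|\chi_E^{1/2}\bar\xi\|_2\le Cg^{-5/4}. \tag{C4}$$
Since $|T_{V'}(x_i)-m_i|\le a_i$, it follows that
$$\xi^*(f_2)\le Cg^{-5/4}f_2^{-1/2}<c_0/2,\qquad\|m'-m\|_2\le Cg^{-5/4}.$$
Moreover, (C1) and (R2) make the Jacobian of (C3) invertible at every near solution.

The solutions of (C3) are bounded, and $\xi^*$ is continuous. The implicit function theorem therefore continues $\xi=0$ through near solutions along any path of parameters in this range.

First move $J'$ linearly from $J$ to $J_1$, keeping $V'=V_1$. The first inequality in (C4) gives $\|m'-m\|_2\le20\epsilon$. Since $g^2(1-\|m\|_2^2)\to V<V_1$, at the end of this stage we have
$$g^2(1-\|m'\|_2^2)<V'.$$
Now decrease $V'$ to zero, where the opposite inequality holds. At some intermediate value there is equality, which is (2). This proves Lemma 5(c).

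### C.3. Isolation

Let $m'$ be a frozen solution such that $v=m'-m$ has $\|v\|_2<g^{-9/8}$, and put $\xi=Jv$. Sort the entries of $v$ by modulus and split them into blocks of size $\lceil fN\rceil$. The Euclidean norms of the blocks sum to at most $|v|+\sum|v_i|/\sqrt{fN}$. Hence (R1) gives
$$\xi^*(f)\le Cg\sqrt{\log g}\,\big(\|v\|_2+f^{-1/2}\|v\|_1\big),\qquad f=f_1,f_2. \tag{C5}$$
By (B4), $\|v\|_1\le Cg^{-2}$, so $\xi^*(f_1)\le Cg^{-1/16}\sqrt{\log g}$. Applying (C1) outside the $\lceil f_1N\rceil$ largest entries of $\xi$ improves the bound on $v$ to
$$\|v\|_1\le\tfrac65\langle a\rangle\,\xi^*(f_1)+2\sqrt{f_1}\,\|v\|_2\le Cg^{-33/16}\sqrt{\log g}.$$
A second use of (C5) gives $\xi^*(f_2)\le Cg^{-1/32}\log g<c_0$. Thus $m'$ is near, with $\bar\xi=0$. By (C4), $\xi=0$ and $m'=m$. This proves Lemma 5(b).
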